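# Exact Worst-Case Ratios of Greedy Attacks and Min–Max Bounds for Poisoning Linear Regression over CDFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes predict ranks with linear models, and an attacker can inflate their mean squared error (MSE) by adding $\lambda$ poison keys to $n$ legitimate keys. Sato, Aumüller, and Matsui (2026) bracket the optimal attack between a greedy attack and a min–max upper bound, and find both close to optimal in experiments. We determine how far either can be from optimal.
(i) For $\lambda\le n$, the approximation ratio of the greedy attack is $\Theta(\lambda)$. It is $(5/4+o(1))\lambda$ when $1\ll\lambda\ll\sqrt n$.
(ii) When duplicates are allowed, we find the asymptotically exact ratio for all $1\ll\lambda\ll n$. It peaks at about $0.3\sqrt n$.
(iii) In the same setting and range, the worst-case ratio of the upper bound to the optimum tends to an explicit constant, $1.6229\ldots$.
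Each result consists of a construction and a matching guarantee for all key sets.

## 1 Introduction

**Table 1.** Observed and worst-case ratios. The relaxed setting allows duplicate keys.

| Ratio | Observed in [1, Table 1] | Worst case (this paper) | Range |
|---|---|---|---|
| Optimum / greedy, original | $\le1.072$ | $\Theta(\lambda)$ | $\lambda\le n$ |
| | | $(5/4+o(1))\lambda$ | $1\ll\lambda\ll\sqrt n$ |
| Optimum / greedy, relaxed | – | $\dfrac{(1+o(1))\,n\lambda}{\lambda^2+\lambda\sqrt{12n/5}+4n/5}$ | $1\ll\lambda\ll n$ |
| Upper bound / optimum, relaxed | $\le1.087$ | $1.6229\ldots+o(1)$ | $1\ll\lambda\ll n$ |

A learned index [3] fits a model to the cumulative distribution function (CDF) of its keys and searches around the predicted position. Kornaropoulos, Ren, and Tamassia [2] showed that inserted keys can make this prediction much worse. Their attack repeatedly adds the single most damaging key.

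Sato, Aumüller, and Matsui [1] proved that each such step is optimal, and gave a seven-key example in which two steps are not. They also bounded every attack by allowing duplicates and exchanging a minimum with a maximum. Their evidence that the attack and the bound are near-optimal is experimental, which raises three questions:

- Does the greedy attack have a constant approximation ratio?
- If not, what does it guarantee, and does looking ahead help?
- How much can be gained by avoiding the min–max exchange, as [1] proposes?

We answer them as follows:

- We construct key sets whose two extreme keys absorb the entire greedy budget at little cost. We prove that, with duplicates, no key set is asymptotically worse for the greedy attack (Theorem 1).
- Without duplicates, we construct key sets on which every small attack *lowers* the MSE, although a larger attack raises it greatly (Theorem 2). We then prove a matching guarantee for the greedy attack (Theorem 3).
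- We determine the worst-case cost of the min–max exchange, and the least damage that any key set can guarantee (Theorem 4).

**Summary of Results.** Table 1 lists the ratios. The two ends of the bracket behave very differently. The upper bound stays within a small constant of the relaxed optimum, whereas the greedy attack can miss it by a polynomial factor.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the greedy attack and the upper bound. Sections 6–8 give discussion, limitations, and conclusions. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Indexes

Linear models are the building blocks of the recursive model index [3], the PGM-index [4], and ALEX [5]. Croquevielle et al. [6] prove lower bounds on the query time of learned indexes. Our lower bounds instead concern the tools used to assess their robustness.

### 2.2 Attacks and Certificates

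The closest works are [1, 2]. Other attacks and robustness evaluations appear in [7, 8, 9]. A later paper of Sato et al. [10] studies maximum error and segment counts, and gives a small counterexample to greedy optimality for maximum error. For the MSE, we know of no earlier unbounded gap for the greedy attack, and no worst-case guarantee for either the attack or the upper bound.

We reuse two ideas from [1, Appendix C]: averaging over insertion positions, and updating the variance and covariance when a key is duplicated. Min–max certificates for poisoning were used by Steinhardt et al. [11], and Step 4 of Appendix E is a duality argument of that kind.

## 3 Problem Statement and Basic Tools

### 3.1 Problem Statement

**Definition 1 (Regression on CDFs [1, 2]).** For a non-constant multiset $\mathcal X$ with elements $x_1\le\dots\le x_N$, let
$$\mathcal L(\mathcal X;w,b)=\frac1N\sum_i(wx_i+b-i)^2,\qquad E(\mathcal X)=\min_{w,b}\mathcal L,\qquad R(\mathcal X)=N\,E(\mathcal X).$$

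**Definition 2 (Poisoning [1, 2]).** Let $\mathcal K=\{k_1<\dots<k_n\}\subset\mathbb N$. An attack $\mathcal P$ has at most $\lambda$ elements, and its value is $E(\mathcal K\uplus\mathcal P)$. In the *original setting*, $\mathcal P$ is a set of *holes*, i.e., unused integers in $[k_1,k_n]$. In the *relaxed setting*, it is a multiset of legitimate keys. The optimal values are $\mathrm{OPT}$ and $\mathrm{ROPT}$, respectively.

Allowing arbitrary multisets of integers in $[k_1,k_n]$ does not change $\mathrm{ROPT}$ [1, Theorem 3], so $\mathrm{OPT}\le\mathrm{ROPT}$.

### 3.2 Existing Methods

**Greedy attack.** Up to $\lambda$ times, the attack inserts the best hole adjacent to a current key. It stops if there is none or if the MSE would fall [1, Algorithm 2]. Its value is $\mathrm{GRD}$. The relaxed version duplicates the best key at each step and has value $\mathrm{RGRD}$. Our results hold for every tie-breaking rule. With $0/0=1$, put
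$$\rho(n,\lambda)=\sup_{|\mathcal K|=n}\frac{\mathrm{OPT}}{\mathrm{GRD}},\qquad\rho_{\rm rel}(n,\lambda)=\sup_{|\mathcal K|=n}\frac{\mathrm{ROPT}}{\mathrm{RGRD}}.$$

**Upper bound.** The bound of [1], with $\mathcal P$ ranging over relaxed attacks, is
$$\mathrm{UB}=\min_w\max_{|\mathcal P|=\lambda}\min_b\mathcal L(\mathcal K\uplus\mathcal P;w,b).$$

### 3.3 The Effect of Inserting Keys

Asymptotic statements refer to sequences of instances with $n\to\infty$, and we pass to subsequences freely. The notation $1\ll\lambda\ll n$ means $\lambda\to\infty$ and $\lambda=o(n)$. Error terms are uniform over steps and positions.

Let $r=(1,\dots,N)$, and let $Q$ be the orthogonal projector onto $\operatorname{span}(\mathbf 1,x)$. The predictions are $y=Qr$ and the residuals are $e=y-r$. None of these changes under an increasing affine map of the keys. Let $a_j$ be the indicator vector of $\{1,\dots,j\}$, and put
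$$h_j=(I-Q)a_j,\qquad S_j=\langle e,h_j\rangle=e_1+\dots+e_j.$$
A poison $p$ inserted after $x_j$ and before $x_{j+1}$ (if any) has *slot* $j(p)=j$. Its *increment* is $\Delta=R(\mathcal X\uplus\{p\})-R(\mathcal X)$.

**Lemma 1.** *With $e'=e+\sum_{p\in\mathcal P}h_{j(p)}$,*
$$\|e'\|^2\le R(\mathcal X\uplus\mathcal P)\le\|e'\|^2+|\mathcal P|\,(\|e'\|_\infty+|\mathcal P|)^2.\tag1$$
*For a single poison in slot $j$,*
$$\xi^2/2\le\Delta-2S_j-\|h_j\|^2\le\xi^2,\tag2$$
*where $\xi$ is its residual under the line fitted to the old keys with their new ranks. If $p=x_j$, then $\xi=e_j+h_j(j)-1$.*

*Proof.* The old keys receive ranks $r+\sum_p(\mathbf 1-a_{j(p)})$, and the best line for them has residuals $e'$. This gives the lower bound in (1). The same line gives the upper bound, because a poison's prediction lies between those of its old neighbors and its rank is within $|\mathcal P|$ of theirs.

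Adding one observation to a least-squares fit raises the residual sum by $\xi^2/(1+\mathrm{lev}(p))$. The leverage $\mathrm{lev}(p)$ is convex in $p$ and at most $1$ at data points, which gives (2). ∎

Since $r=N\mathbf 1-\sum_{j<N}a_j$, we have $\sum_{j<N}S_j=R$. Averaging (2) shows that each relaxed greedy step has
$$\Delta\ge\frac{2R+\sum_{j<N}\|h_j\|^2}{N-1}.\tag3$$
For $N\ge3$ this exceeds $R/N$, so the step strictly increases the MSE.

The vectors $h_j$ have a limit shape in $L^2[0,1]$. Let $s(u)=u(1-u)$ and
$$H_u(v)=\mathbf 1[v\le u]-u+6s(u)(v-\tfrac12),$$
$$\kappa(u,v)=\langle H_u,H_v\rangle=\min(u,v)-uv-3s(u)s(v).$$
The function $\kappa(u,u)=s-3s^2$ has maximum $1/12$ and mean $1/15$. The ratio of these two numbers is the $5/4$ in Table 1.

**Lemma 2.** *(a) Suppose that, after an increasing affine map, $x=r+f$ with $\|f\|_\infty\le\delta N$, where $\delta\ge1/N$ is sufficiently small. Then $e=f-Qf$, all entries of $Q$ are $O(1/N)$, and $h_j(i)=H_{j/N}(i/N)+O(\delta)$.*

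*(b) If $E(\mathcal X)=o(N^2)$, then $\langle h_j,h_l\rangle=N(\kappa(j/N,l/N)+o(1))$.*

*Proof.* Part (a) follows from $(I-Q)x=0$ and
$$NQ_{il}=1+12(i/N-\tfrac12)(l/N-\tfrac12)+O(\delta).$$
In (b), the squared sine of the angle between the centered vectors $x$ and $r$ is $12E/(N^2-1)=o(1)$. Hence $Q$ is within $o(1)$, in operator norm, of the projector for $x=r$, to which (a) applies. ∎

## 4 Approximation Ratio of the Greedy Attack

We first treat the relaxed setting, where the attack always spends its budget. We then turn to the original setting, where it can also stall.

### 4.1 Relaxed Setting

Put
$$D=\frac n{15},\qquad\Phi=2\int_0^{\lambda/2}(\sqrt D+v)^2dv=\lambda\Big(D+\frac{\lambda\sqrt D}2+\frac{\lambda^2}{12}\Big).$$

**Theorem 1.** *For $1\ll\lambda\ll n$,*
$$\rho_{\rm rel}(n,\lambda)=(1+o(1))\frac{n\lambda^2}{12\Phi}=\frac{(1+o(1))\,n\lambda}{\lambda^2+\lambda\sqrt{12n/5}+4n/5}.$$
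*The same expression is a lower bound on $\rho(n,\lambda)$.*

The leading term peaks at $\lambda=\sqrt{4n/5}$, where it equals $\sqrt{5n}/(4+2\sqrt3)$.

The proof uses three lemmas, all for $1\ll\lambda\ll n$. Let $R^*=(n+\lambda)\mathrm{RGRD}$. Call a multiset *flat* if $\|e\|_\infty=o(n)$.

**Lemma 3.** *There are key sets with $R^*\le(1+o(1))\Phi$ and $\mathrm{ROPT}\ge(1-o(1))\lambda^2/12$.*

*Proof sketch.* Start with equally spaced keys and move both extremes outward by slightly more than $\sqrt D+\lambda/2$ spacings. Duplicating an extreme key gains about its squared residual, and shrinks that residual by one. A smooth perturbation of the other keys keeps all interior gains below the better endpoint gain until the budget is spent. The full proof is in Appendix A. ∎

**Lemma 4.** *(a) $\mathrm{ROPT}=O(\mathrm{RGRD}+\lambda^2)$.*

*(b) If $\mathrm{RGRD}=O(\lambda^2)$, then $\mathcal K\uplus\mathcal P$ is flat for every relaxed attack $\mathcal P$.*

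*(c) If $\mathrm{RGRD}=o(\lambda^2)$, then $\mathrm{ROPT}\le(1+o(1))\lambda^2/12$.*

*Proof.* In some state $\mathcal X$ of the greedy run, the best increment is at most $R^*/\lambda$. Let $B=\|e\|_\infty$ in this state. By reflection, assume $e_j=B$. Monotonicity of $y$ gives $e_{j+i}\ge B-i$.

If $e_N\ge B/2$, then (2) in slot $N$ gives $B^2=O(1+R^*/\lambda)$. Otherwise at least $B/2$ residuals are at least $B/2$, so $B^3\le8R^*$. In both cases $\lambda B^2=O(R^*+\lambda^3)$.

Replace each key by its prediction in $\mathcal X$. Every attacked multiset then has the form $r+f$ with $\|f\|_\infty\le B+\lambda$ and $\|f\|^2=O(R^*+n\lambda^2)$. This proves (a), and Lemma 2(a) gives (b). For (c), apply (1) to $\mathcal K$, using $\|e\|^2\le R^*=o(n\lambda^2)$, $\|h_j\|^2\le(1+o(1))n/12$, and $\|e'\|_\infty=O(B+\lambda)$. ∎

**Lemma 5.** *If $\mathrm{RGRD}=o(\lambda^2)$, the greedy attack first duplicates only $k_1$ and $k_n$, and then spends all its remaining budget on one key. Either phase may be empty. Moreover, $R^*\ge(1-o(1))\Phi$.*

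*Proof sketch.* We show that once the attack selects a key whose predicted rank lies inside the array, that key remains the unique best choice. An exact formula for repeated insertion then shows that this second phase is asymptotically no cheaper than the endpoint trap of Lemma 3. The full proof is in Appendix B. ∎

*Proof of Theorem 1.* Lemma 3 gives the lower bound. If $\mathrm{RGRD}=o(\lambda^2)$, Lemmas 4(c) and 5 give the upper bound. If $\mathrm{RGRD}=\Omega(\lambda^2)$, the ratio is $O(1)$ by Lemma 4(a), while the claimed expression tends to infinity.

For the original setting, fix $\mathcal K$ and $\lambda$ and multiply all keys by an integer $L\to\infty$. Every greedy candidate is within $\lambda$ of a legitimate key, and every legitimate key has such a candidate. The losses therefore converge to the finitely many relaxed losses. For large $L$, the run follows a relaxed greedy run, and by (3) it does not stop. Every relaxed attack is likewise a limit of feasible attacks. ∎

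### 4.2 Original Setting

Without duplicates, a key set can be a poor local maximum even for an attacker who tries several poisons at once.

**Theorem 2.** *There is $c>0$ such that, whenever $\lambda\le n$ and $q$ is an integer with $1\le q\le c\lambda$, some set $\mathcal K$ of $n$ keys has the following properties. Every nonempty attack with at most $q$ poisons strictly lowers the MSE, and $\mathrm{OPT}\ge c(\lambda/q)E(\mathcal K)$.*

*Proof sketch.* Use equally long runs of consecutive integers separated by equal gaps, with half-runs at both ends. The residuals form a sawtooth whose partial sums $S_j$ are strongly negative at every gap. Filling half of the gaps, however, puts a large bend in the CDF. The full proof is in Appendix C. ∎

Thus any method that adds at most $q$ poisons per step, and never accepts a decrease, has ratio $\Omega(\lambda/q)$. For the greedy attack this is tight.

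**Theorem 3.** *For all sufficiently large $n$ and all $1\le\lambda\le n$, we have $\rho(n,\lambda)=\Theta(\lambda)$. For $1\ll\lambda\ll n$, we have $\rho(n,\lambda)\le(5/4+o(1))\lambda$, with equality if $\lambda=o(\sqrt n)$.*

*Proof sketch.* The lower bounds follow from Theorems 1 and 2 and from $\rho\ge1$. For the upper bounds, we average (2) over holes, after discarding excess holes near the ends. In the critical case the remaining holes are evenly spread. For a common parameter $\sigma\le\lambda$, the greedy value is then asymptotically at least $\sigma/15$ and the optimum at most $\sigma^2/12$. The full proof is in Appendix D. ∎

## 5 Tightness of the Min–Max Upper Bound

Let $z_0=0.7148\ldots$ be the unique root of $3z^6-5z^3-5z+5$ in $(0,1)$, and let $\mu_0=1/z_0-3z_0^2/2=0.6325\ldots$. Let $\pi$ be the probability measure with density $\mu_0+\frac92(1-2u)^2$ on $|1-2u|\le z_0$. Define
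$$c_*=\int\kappa(u,u)\,d\pi(u)-\iint\kappa(u,v)\,d\pi(u)\,d\pi(v)=0.07524\ldots$$

**Theorem 4.** *For $1\ll\lambda\ll n$,*
$$\inf_{|\mathcal K|=n}\mathrm{ROPT}=(c_*+o(1))\lambda^2,\qquad\sup_{|\mathcal K|=n}\frac{\mathrm{UB}}{\mathrm{ROPT}}\to1+\frac3{64c_*}=1.6229\ldots$$

*Proof sketch.* The constant $c_*$ is the squared radius of the smallest ball containing the curve $u\mapsto H_u$, so no residual vector can cancel all attacks by more than this. When $\mathrm{ROPT}=O(\lambda^2)$, attacks move the slope within an interval of relative length about $3\lambda/(2n)$. Fixing the slope at its midpoint costs at most about $3\lambda^2/64$.

One key set attains both bounds. Its residuals cancel the center of the ball, and one displaced extreme key makes both extreme slopes optimal for the attacker. The full proof is in Appendix E. ∎

The algorithms of [1] maximize over a subfamily of attacks that includes all single-key attacks. Our lower bound uses only single-key attacks, so Theorem 4 also holds for the value they compute.

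We do not use [1, Theorem 6], whose case distinction needs amending. For $\mathcal K=\{0,9,10,11,20\}$, $\lambda=1$, and $w=0.3$, it predicts an endpoint poison. That poison gives residual sum $2.98$, whereas the poison $10$ gives $3.88$.

## 6 Discussion

**On Evaluating Robustness.** A small greedy loss is weak evidence of robustness. At any fixed poisoning percentage, Theorem 2 gives key sets on which it understates the optimum by a factor $\Omega(n)$. Removing the stopping rule does not restore a constant ratio for all budgets, since the trap of Theorem 1 never triggers that rule.

**On Seg+E.** The Segment + Endpoint attack of [1] uses both endpoints and one interior location, and its exact version never lost to the greedy attack in their experiments. Lemma 5 proves this dominance in the relaxed setting under its hypotheses, because the greedy output is itself a Seg+E attack.

**On Robust Key Sets.** By (1), equally spaced keys have $\mathrm{ROPT}=(1/12+o(1))\lambda^2$. Theorem 4 shows that they are not the most robust arrangement, but that no arrangement beats them by as much as 10% asymptotically.

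## 7 Limitations and Future Work

Our results are asymptotic and worst-case. We report no experiments, and the results do not contradict those of [1]. The sharp constants assume $1\ll\lambda\ll n$ and may differ outside this range. In the original setting we determine only the order of $\rho$ when $\lambda=\Omega(\sqrt n)$. Theorem 4 isolates the cost of the min–max exchange. The further cost of allowing duplicates is unbounded, as a key set without holes shows.

## 8 Conclusion

We gave matching constructions and guarantees for the greedy attack and the min–max bound. The greedy ratio grows linearly with the budget in the original setting, and reaches order $\sqrt n$ even with duplicates. For $1\ll\lambda\ll n$, removing the min–max exchange can improve the upper bound by a factor of $1.6229\ldots$ and asymptotically no more.

## A Proof of the Lemma on the Endpoint Trap

We prove Lemma 3. Fix a small $\varepsilon>0$ and set
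$$Z=n+\lambda^2,\qquad\beta=\sqrt{D+3\varepsilon Z},\qquad B=\beta+\lambda/2,\qquad A=B^2-\beta^2\le\tfrac54Z.$$
Note that $\Phi=\Theta(\lambda Z)$ and $Z=o(n\lambda)$.

**1. The keys.** Choose smooth functions $G_1,G_2$ with mean zero and compact support in $(0,1)$ such that
$$2G_1(u)\le\tfrac1{15}-\kappa(u,u)+\varepsilon,\qquad2G_2(u)\le1-6s(u)+\varepsilon.$$
They exist because the right sides without $\varepsilon$ have mean zero and are positive at both ends: cut them off near the ends and restore the mean with a small bump.

Let $G=nG_1+AG_2$ and
$$k_1=1-B,\qquad k_i=i+G'(i/n)/n\quad(1<i<n),\qquad k_n=n+B.$$
Interior spacings are $1+o(1)$. Rounding to multiples of $1/n$ affects none of the estimates below, and an affine map then makes the keys natural numbers.

**2. The increments.** Suppose that $l$ poisons sit at $k_1$, that $l'$ sit at $k_n$, and that there are no others. Suppose also that $\beta_L=B-l$ and $\beta_R=B-l'$ are at least $\beta-o(\sqrt Z)$.

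Translate the keys by $l$ and let $f=x-r$. The entries of $f$ are $-\beta_L,\dots,-B$ on the left block, $G'(i/n)/n$ in the interior, and $B,\dots,\beta_R$ on the right block. Thus $\|f\|_\infty=o(n)$ and $\|f\|_1=O(Z)$. Lemma 2(a) gives $e_i=f_i+O(Z/n)=f_i+o(\sqrt Z)$. By (2), the endpoint increments are $\beta_L^2+o(Z)$ and $\beta_R^2+o(Z)$.

For an interior key in position $j=uN$, put
$$\phi_L=1-u-3s(u),\qquad\phi_R=u-3s(u).$$
Up to $o(1)$, the vector $h_j$ equals $\phi_L$ on the left block and $-\phi_R$ on the right block. Integration by parts gives $\int G'H_u=G(u)$. Since $S_j=\langle f,h_j\rangle$ and $\xi^2=o(Z)$, (2) yields
$$\begin{aligned}\Delta&=2G(u)+n\kappa(u,u)-(B^2-\beta_L^2)\phi_L-(B^2-\beta_R^2)\phi_R+o(Z)\\&\le D+\varepsilon(n+A)+(\beta_L^2-\beta^2)\phi_L+(\beta_R^2-\beta^2)\phi_R+o(Z)\\&\le\max(\beta_L^2,\beta_R^2)-\tfrac34\varepsilon Z+o(Z).\end{aligned}$$
The second line uses $\phi_L+\phi_R=1-6s$. The third uses $\phi_L\le1-u$ and $\phi_R\le u$.

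The attack therefore chooses an endpoint. It chooses the left one only if $\beta_L^2\ge\beta_R^2-o(Z)$. As $\beta_L+\beta_R\ge2\beta$, this forces $\beta_L\ge\beta-o(\sqrt Z)$, with an error independent of the step. The right endpoint is symmetric. Hence the assumptions persist throughout the run.

**3. The values.** At the end $l+l'=\lambda$. Concavity of $l\mapsto\int_0^l(B-v)^2dv$ on $[0,B]$ gives
$$R^*\le\|f\|^2\le2\int_\beta^Bv^2dv+O(Z+Z^2/n)\le(1+O(\sqrt\varepsilon)+o(1))\Phi.$$
Initially $\|e\|^2=O(Z+Z^2/n)=o(n\lambda^2)$. By (1), placing all poisons in a slot with $\|h_j\|^2=(1+o(1))n/12$ gives MSE at least $(1-o(1))\lambda^2/12$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

## B Proof of the Lemma on Greedy Trajectories

We prove Lemma 5. All states are flat by Lemma 4(b).

**1. An exact formula.** For a multiset $\mathcal Y$, let $V(\mathcal Y)$ be its centered sum of squares and $C(\mathcal Y)$ half the sum of distances over unordered pairs. Then
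$$R(\mathcal Y)=\frac{|\mathcal Y|^3-|\mathcal Y|}{12}-\frac{C(\mathcal Y)^2}{V(\mathcal Y)},$$
so each greedy step minimizes $C^2/V$.

In the current state $\mathcal X$, identify each key with its prediction. Then $C=V=(1+o(1))N^3/12$. For a point $p$, define
$$z=p-\tfrac{N+1}2,\qquad M=\tfrac{N+1}2-|z|,\qquad T=\sum_i|p-x_i|=N|z|+2W.$$
Here $W=\sum_i(p-x_i)_+$ if $z\le0$, and symmetrically otherwise.

Adding $m$ copies of $p$ raises $C$ by $mT/2$ and $V$ by $m\nu_mz^2$, where $\nu_m=N/(N+m)$. With $M_m=M+(m-1)/2$, the increase in $R$ is therefore
$$\frac{m^3-m}{12}+m(\nu_mM_m^2-2W)-\frac{m^2(W+\nu_m|z|M_m)^2}{V+m\nu_mz^2}.\tag4$$
For $m=1$, write $\nu=\nu_1$ and $V_1=V+\nu z^2$. The new slope and predictions are
$$w=\frac{V+T/2}{V_1}=1+\frac{W+\nu|z|M}{V_1},\qquad x\mapsto\tfrac{N+2}2+w\Big(x-\tfrac{N+1}2-\tfrac z{N+1}\Big).\tag5$$
In particular, $w=1+O(1/N)$, and one step moves every prediction by $O(1)$.

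By (3), Lemma 2(b), and (4), there is $b_0=(1-o(1))\sqrt D$ such that every chosen key satisfies
$$M^2-2W\ge\Delta\ge b_0^2.\tag6$$
Call a step *outer* if $M\le-b_0$ and *inner* if $M\ge b_0$.

**2. Outer steps use extreme keys.** Consider moving a point with $M<0$ away from the mean. The derivative of $(V+T/2)^2/V_1$ with respect to $|z|$ has the sign of $T'-2\nu|z|w$. We have $T'\le N$ and $2\nu|z|=N+2\nu|M|$. By (5),
$$2\nu|z|w\ge N+2\nu|M|(1-\nu z^2/V_1)>N.$$
Moving outward thus strictly increases the loss. Both extreme keys have $W=0$, so an outer step selects an extreme key with the largest $|z|$.

**3. An inner step is always repeated.** Let $\mathcal X=\mathcal X^-\uplus\{p\}$ result from an inner step. Use the notation of Step 1 in $\mathcal X$, and assume $z\le0$ by reflection. Put $u=M/N$ and $\theta=N(w-1)$. Since $M\ge b_0-O(1)$, we have $1/N=o(u)$.

In the previous state, (6) gave $2W\le M^2$. There the quantity $T/2-\nu z^2=W+\nu|z|M$ lay in $[0,M(N+1-M)/2]$. One step changes this quantity by $O(N)$, so now
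$$-o(u)\le\theta\le(6+o(1))u(1-u).\tag7$$

Let $p'=p+d$ be another key, and set
$$A_0=2zd+(1-1/N)d^2,\qquad A_1=2\nu zd+\nu d^2.$$
Then $V(\mathcal X^-\uplus\{p'\})=V+A_0$ and $V(\mathcal X\uplus\{p'\})=V_1+A_1$. Optimality of the previous step gives $C(\mathcal X^-\uplus\{p'\})\ge\sqrt{V(V+A_0)}$. Adding $p$ to this multiset raises $C$ by $(T+|d|)/2$. Consequently, $p$ is strictly better than $p'$ at the next step if
$$\Gamma:=\sqrt{V(V+A_0)}+\frac{T+|d|}2-w\sqrt{V_1(V_1+A_1)}>0.$$

Expand both roots using
$$\sqrt{V(V+A)}=V+\frac A2-\frac{A^2}{2(\sqrt{V+A}+\sqrt V)^2}.$$
We have $d=O(N)$, $A_0=O(N|d|)$, $A_0-A_1=O(|d|)$, and $V_1-V=O(N^2)$. The two remainders, including the factor $w$, are therefore both $A_0^2/(8V)+O(d^2/N^2)$. Since $wV_1=V+T/2$,
$$\Gamma=\frac{|d|+A_0-wA_1}2+O\Big(\frac{|d|}N\Big)=\frac{|d|}2+d\Big(\zeta-\frac{\theta(\zeta+\zeta')}2\Big)+O\Big(\frac{|d|}N\Big),$$
where $\zeta=z/N=u-\frac12+O(1/N)$ and $\zeta'=(z+d)/N$.

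Flatness gives $|\zeta'|\le\frac12+o(1)$. By (7),
$$\frac\Gamma{|d|}\ge\begin{cases}u-3u^2(1-u)-o(u)\ge u/4-o(u),&d>0,\\(1-u)(1-\theta/2)-o(1)\ge1/8-o(1),&d<0.\end{cases}$$
Thus $p$ is chosen again. That step has $M>0$, so it is inner by (6). This proves the structural claim.

**4. The end of the outer phase.** Suppose this phase puts $l$ poisons at $k_1$ and $l'$ at $k_n$. Track $\beta_L=-y_1$ and $\beta_R=y_N-N-1$.

An outer step has $W=0$ and $M=o(N)$, so $w=1+o(1/N)$. By (5), a left step lowers $\beta_L$ by $1+o(1)$ and changes $\beta_R$ by $o(1)$. It occurs only if $\beta_L\ge\max(\beta_R,b_0)$. Right steps are symmetric.

Hence $\beta_L\ge\beta_R-2$ holds from the first left step onward. After the last outer step, $\max(\beta_L,\beta_R)\ge b_0-2$. With $b=b_0-4$, the final state $\mathcal X$ of this phase therefore satisfies
$$e_i\le-(b+i)\quad(i\le l),\qquad e_{N+1-i}\ge b+i\quad(i\le l').\tag8$$
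Let $\Psi(t)=\int_0^t(b+v)^2dv$. The residuals in (8) contribute at least $\Psi(l)+\Psi(l')$ to $R(\mathcal X)$. If the remaining budget $m=\lambda-l-l'$ is $o(\lambda)$, convexity of $\Psi$ finishes the proof.

**5. The inner phase.** We may now assume $m=\Omega(\lambda)$ and $R^*\le\Phi$. By reflection, the repeated key has $z\le0$, so its prediction in $\mathcal X$ is $M$.

Let $u=M_m/(N+m)\le\frac12$. By (6), $W+\nu_m|z|M_m\le M_m(N+m)(1-u)/2$. Substituting into (4) gives
$$R^*-R(\mathcal X)\ge mb^2+m(m-1)M+m^3/3-m^2-\chi m^2M_m,$$
where $\chi=u+(3+o(1))u(1-u)^2\le7/8+o(1)$. It follows that $m^2M=O(\Phi)$, so $M=O(n/\lambda+\lambda)=o(n)$. In turn $\chi=o(1)$ and $mM=o(\Phi)$. Therefore
$$R^*\ge R(\mathcal X)+mb^2+m^2M+m^3/3-o(\Phi).\tag9$$

It remains to bound $R(\mathcal X)$. Let $J=\lfloor M-b\rfloor$. By (6) and (8), $M^2-b^2\ge2W\ge2l(M+b)$, so $J\ge l$. Since $W\ge\sum_{i\le J}(M-y_i)$,
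$$2S_J\ge M^2-2W-(M-J)^2-J\ge-J.$$
With (8), this gives $2\sum_{l<i\le J}e_i\ge2bl+l^2-J$. Using $e_i^2\ge2me_i-m^2$, we get
$$\sum_{l<i\le J}e_i^2\ge m(2bl+l^2)-mM-m^2(M-b-l).$$
These indices are disjoint from those in (8), because $J\le(N+1)/2$. Now (9) yields
$$\begin{aligned}R^*&\ge\Psi(l')+\Psi(l)+m(b+l)^2+m^2(b+l)+m^3/3-o(\Phi)\\&=\Psi(l')+\Psi(l+m)-o(\Phi)\ \ge\ 2\Psi(\lambda/2)-o(\Phi)=(1-o(1))\Phi.\qquad∎\end{aligned}$$

## C Proof of the Theorem on Local Maxima

We prove Theorem 2. Fix a small constant $c_1$, and take $c$ much smaller. Let $m$ be the largest even integer with $10qm^2\le c_1\lambda$. It exceeds any prescribed constant if $c$ is small enough. Set $g=10qm$, so that $gm=\Theta(\lambda)$ and $\gamma:=gm/n\le c_1$. Define
$$k_i=i+g\lfloor mi/n+\tfrac12\rfloor=(1+\gamma)i+g\,\varphi(i/n),\qquad\varphi(v)=\lfloor mv+\tfrac12\rfloor-mv.$$
There are $m$ gaps of $g$ holes each, in slots with $j/n=(l-\frac12)/m+O(1/n)$ for $l=1,\dots,m$. Lemma 2(a) applies with $f_i=g\varphi(i/n)/(1+\gamma)$ and $\delta=g/n$.

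The primitive of $\varphi$ is $-\frac m2\operatorname{dist}(u,\mathbb Z/m)^2$. It equals $-1/(8m)$ at the points $u=(l-\frac12)/m$, and its mean is $-1/(24m)$. At these points,
$$\int\varphi H_u=-\frac1{8m}+\frac{s(u)}{4m}\le-\frac1{16m}.$$
The function $\varphi H_u$ has total variation $O(m)$, and $g^2=10q\gamma n$. For small $c_1$, every slot containing a hole thus has
$$2S_j\le\frac{2g}{1+\gamma}\Big(-\frac n{16m}+O(m+g)\Big)\le-qn.$$
Also $\|h_j\|^2\le n/4$. For $1\le|\mathcal P|\le q$, (1) gives
$$R(\mathcal K\cup\mathcal P)-R(\mathcal K)\le|\mathcal P|\,\big(-qn+qn/4+O(g^2)\big)<0,$$
so the MSE falls.

On the other hand, $E(\mathcal K)\le g^2/4=O(q\lambda)$. Filling the first $m/2$ gaps is within budget and gives
$$e'_i=gm\int_0^{1/2}H_u(i/n)\,du+O(g).$$
As a function of $v=i/n$, the integral is $(\frac12-v)_+$ plus an affine function, so it has positive norm. For large $m$, (1) gives $\mathrm{OPT}=\Omega(\lambda^2)$. ∎

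## D Proof of the Guarantee in the Original Setting

We prove the upper bounds in Theorem 3. For a set $\mathcal X$, let $\eta(x)$ count its holes below $x$, and let $\ell$ be the least-squares line for $\eta$ on $\mathcal X$. The rank of $x$ is $x-k_1+1-\eta(x)$, so $e=\eta-\ell$.

Let $E_t$ and $\Lambda_t=\ell(k_n)-\ell(k_1)$ refer to the state after $t$ greedy steps, where a stopped run keeps its state. Put $\Lambda=\Lambda_0$ and $\mu=\min(\lambda,\Lambda)$. We may assume that $\mathcal K$ has a hole, so $\Lambda>0$.

**1. A bound on the optimum.** We claim that
$$\sqrt{\mathrm{OPT}}\le\sqrt{(\lambda+1)E_0}+\mu.\tag{10}$$
For each attack it suffices to find a line whose error is at most $|e_i|+\mu$ at $k_i$ and at most $\|e\|_\infty+\mu$ at poisons. If $\mu=\lambda$, the unpoisoned line works.

If $\mu=\Lambda$, note that the hole count after the attack is $\phi\circ\eta$ for a $1$-Lipschitz function $\phi$. Let $\bar\eta$ be the mean of $\eta$ on $\mathcal K$. The line $x-k_1+1-\phi(\bar\eta)$ has error at most $|\eta(x)-\bar\eta|$. This is at most $|e_i|+\Lambda$ at $k_i$, and monotonicity of $\eta$ handles the poisons.

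**2. Progress of the greedy attack.** Suppose $\mathrm{GRD}=o(\min(n,\Lambda^2))$. We claim that, for $0\le t\le\min(\lambda-1,\Lambda/2)$,
$$E_{t+1}-E_t\ge\frac1{15}-\frac{(2+o(1))E_t}{\Lambda-t}-o(1).\tag{11}$$
Every state has $\|e\|_\infty\le\sqrt{2n\,\mathrm{GRD}}=o(n)$, and hence $(x_i-k_1)/(k_n-k_1)=i/N+o(1)$.

On $\mathcal K$, the hole counts at times $0$ and $t$ differ by values in $[0,t]$. Each count is within $o(\Lambda)$ of its fitted line in root mean square. Evaluating at keys near the two ends where both errors are $o(\Lambda)$ gives $\Lambda_t\ge\Lambda-t-o(\Lambda)$.

In state $t$, let $\hat\eta$ be $\eta$ clipped to $[\ell(k_1),\ell(k_n)]$. Then $\|\hat\eta-\ell\|\le\|e\|$. The weights
$$\omega_j=\big(\hat\eta(x_{j+1})-\hat\eta(x_j)\big)/\Lambda_t$$
are nonnegative, sum to at most $1$, and vanish on slots without holes. Since $e$ is orthogonal to affine functions,
$$\Lambda_t\sum_j\omega_jS_j=-\langle e,\hat\eta-\ell\rangle\ge-NE_t.$$
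The monotone sequence $(\hat\eta(x_i)-\ell(k_1))/\Lambda_t$ is within $o(1)$ of $i/N$ in root mean square. The measure with mass $\omega_j$ at $j/N$ therefore converges weakly to the uniform measure. Lemma 2(b) gives
$$\sum_j\omega_j(2S_j+\|h_j\|^2)\ge N\big(\tfrac1{15}-2E_t/\Lambda_t-o(1)\big).$$
If the right side is positive, (2) shows that some candidate has at least this increment. Inserting it changes the MSE by $(\Delta-E_t)/(N+1)$, where $E_t=o(N)$. Since always $E_{t+1}\ge E_t$, (11) follows.

**3. The bound $O(\lambda)$.** For large $n$ we have $\mathrm{GRD}=\Omega(\min(\mu,\mu^2))$. Otherwise, some sequence would have $\mathrm{GRD}=o(\min(\mu,\mu^2))$. By (11), each step $t=0,\dots,\lfloor\mu/2\rfloor$ would then gain at least $1/15-o(1)$, a contradiction.

Thus $\mu^2=O((1+\mu)\mathrm{GRD})$, and (10) gives
$$\sqrt{\mathrm{OPT}/\mathrm{GRD}}\le\sqrt{\lambda+1}+O(\sqrt{1+\mu})=O(\sqrt\lambda).$$

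**4. The sharp constant.** Let $1\ll\lambda\ll n$. If $\Lambda=o(\lambda)$, the last display bounds the ratio by $(1+o(1))\lambda$. If $\mathrm{GRD}/\lambda\to\infty$, so does (10). We may thus assume $\mathrm{GRD}=O(\lambda)$ and $\Lambda/\lambda\to L\in(0,\infty]$. Put
$$\tau=\min(\lambda,\Lambda/2),\qquad\sigma=\tau(1-\tau/\Lambda)=\Theta(\lambda).$$
The sequence $\tilde E_t=t(1-t/\Lambda)/15$ satisfies $\tilde E_{t+1}\le(1-\frac2{\Lambda-t})\tilde E_t+\frac1{15}$. Induction with (11) gives $E_t\ge\tilde E_t-o(\lambda)$ for $t\le\tau$, so
$$\mathrm{GRD}\ge(1-o(1))\sigma/15.\tag{12}$$

To bound $\mathrm{OPT}$, we first show that the poisons' own residuals are negligible. At some time $t\le\sqrt\lambda$, every candidate has increment at most $O(n\sqrt\lambda)$, since the final residual sum is $O(n\lambda)$. Let $y(\cdot)$ be the fitted line at that time.

We have $|S_j|\le\sqrt{NR}=O(n\sqrt\lambda)$. By (2) and Lemma 2(a), $(y(p)-j(p))^2=O(n\sqrt\lambda)$ for the first and last hole of each gap, and hence for all remaining holes. Under any line within $O(\lambda)$ of $y$ on $[k_1,k_n]$, the poisons of any attack therefore contribute
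$$O(n\lambda^{3/2}+n\lambda+\lambda^3)=o(n\lambda^2)$$
to the residual sum. The middle term covers the holes already filled at time $t$. Moreover, $y(k_i)-i$ has root mean square $O(\sqrt\lambda)$.

Let $F_i$ count the optimal poisons below $k_i$. By Helly's selection theorem, along a subsequence $F_{\lceil vn\rceil}/\lambda$ converges in $L^2$ to a nondecreasing function $f$ on $(0,1)$. For $i<i'$, with $e$ the residuals of $\mathcal K$,
$$F_{i'}-F_i\le\eta(k_{i'})-\eta(k_i)=\Lambda\big((i'-i)/n+o(1)\big)+e_{i'}-e_i.$$
As $e$ has root mean square $o(\lambda)$, the function $f$ is $L$-Lipschitz. Its total rise is some $\alpha\le\min(1,L)$. Adding a suitable affine function to $y$ gives
$$\mathrm{OPT}\le\lambda^2\big(\operatorname{Var}(f(v)-\alpha v)+o(1)\big),$$
where $v$ is uniform on $[0,1]$.

For finite $L$, the function $f(v)-\alpha v$ has equal endpoint values and slopes in $[-\alpha,L-\alpha]$. It crosses every interval of length $d$ in its range both upward and downward, which takes time at least $d/\alpha+d/(L-\alpha)$. Its increasing rearrangement is therefore $\alpha(1-\alpha/L)$-Lipschitz, and its variance is at most $\alpha^2(1-\alpha/L)^2/12$. The cases $\alpha\in\{0,L\}$ are trivial, and $L=\infty$ follows by approximation.

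Maximizing over $\alpha$ gives $\mathrm{OPT}\le(1+o(1))\sigma^2/12$. With (12), the ratio is at most $(5/4+o(1))\sigma\le(5/4+o(1))\lambda$. ∎

## E Proof of the Theorem on the Upper Bound

We prove Theorem 4.

**1. An enclosing ball.** The total mass of $\pi$ is $\mu_0z_0+\frac32z_0^3=1$. The equation defining $z_0$ gives the second equality in
$$6\int s\,d\pi=\tfrac32-\tfrac12\mu_0z_0^3-\tfrac{27}{20}z_0^5=\mu_0+\tfrac12.$$
Let $g=-\int H_u\,d\pi(u)$. This function is Lipschitz and orthogonal to affine functions. Put
$$A(u)=\|g+H_u\|^2=\|g\|^2-2\int\kappa(u,v)\,d\pi(v)+\kappa(u,u).$$
The function $A$ is $C^1$ and symmetric about $\frac12$. Writing $\pi(u)$ for the density,
$$A''(u)=2\pi(u)-12\int s\,d\pi+1-9(1-2u)^2.$$
This vanishes inside the support of $\pi$ and is negative outside. Hence $A$ is constant and maximal on the support, with value $\int A\,d\pi=c_*$. In particular,
$$A(u)\le c_*=A(\tfrac12),\qquad A(0)=\|g\|^2.\tag{13}$$

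For the numerical value, let $m_i=\int(1-2u)^i\,d\pi$. Then
$$c_*=\tfrac14\int_0^{z_0}\big(1-(\mu_0v+\tfrac32v^3)^2\big)dv-\tfrac14m_2-\tfrac3{16}(m_4-m_2^2),$$
and the three terms are approximately $0.141155$, $0.061240$, and $0.004669$.

**2. Every key set is vulnerable.** We show that $\mathrm{ROPT}\ge(c_*-o(1))\lambda^2$. This is immediate if $E(\mathcal K)\ge\lambda^2$. Otherwise, draw $u\sim\pi$ and put all poisons at $k_j$, where $j=\lceil un\rceil$. By Lemma 2(b),
$$\mathbb E\|e+\lambda h_j\|^2\ge\lambda^2\big(\mathbb E\|h_j\|^2-\|\mathbb Eh_j\|^2\big)=(c_*+o(1))n\lambda^2,$$
and (1) proves the claim.

**3. The case $\mathrm{ROPT}=O(\lambda^2)$.** By Lemma 4(b), $\mathcal K$ is flat. Identify its keys with their predictions. For $|\mathcal P|=\lambda$, the poisoned slope satisfies
$$w_{\mathcal P}-1=\frac{\sum_i(i-x_i)(x_i-\bar x)}{\sum_i(x_i-\bar x)^2}.$$
The denominator is $(1+o(1))n^3/12$. The poisons contribute $o(\lambda n^2)$ to the numerator. By orthogonality of $e$, the legitimate keys contribute $\sum_p\sum_{i>j(p)}(k_i-\bar x)$. Therefore
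$$w_{\mathcal P}=1+\frac6n\sum_ps\Big(\frac{j(p)}n\Big)+o\Big(\frac\lambda n\Big),\qquad\min_b\mathcal L=E(\mathcal K\uplus\mathcal P)+(1+o(1))\frac{n^2}{12}(w-w_{\mathcal P})^2.\tag{14}$$
Since $0\le s\le\frac14$, the choice $w=1+3\lambda/(4n)$ gives $\mathrm{UB}\le\mathrm{ROPT}+(3/64+o(1))\lambda^2$. By Step 2, the ratio is at most $1+3/(64c_*)+o(1)$.

**4. The case $\mathrm{ROPT}/\lambda^2\to\infty$.** For a line $\ell$ and real weights $d_i\ge0$ with sum $\lambda$, let
$$J(d,\ell)=\frac1{n+\lambda}\sum_i(1+d_i)(\ell(k_i)-i)^2.$$
For integer multiplicities $d$, we have $|\sqrt J-\sqrt{\mathcal L}|\le\lambda$, because every copy of $k_i$ has rank in $[i,i+\lambda]$.

The function $J$ is affine in $d$, and convex and coercive in $\ell$. It therefore has a saddle point $(d^*,\ell^*)$, with value $J^*$. Using $\ell^*$ gives $\sqrt{\mathrm{UB}}\le\sqrt{J^*}+\lambda$.

All keys in the support of $d^*$ have the same squared residual under $\ell^*$. Preserving the total weight and the two normal equations, Carathéodory's theorem lets us assume that this support has at most three keys. Rounding $(1-3/\lambda)d^*$ upward and adding any unused budget gives an integer $d$ with $\min_\ell J(d,\ell)\ge(1-3/\lambda)J^*$. Thus
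$$\sqrt{\mathrm{ROPT}}\ge\sqrt{(1-3/\lambda)J^*}-\lambda,$$
and $\mathrm{UB}/\mathrm{ROPT}\le1+o(1)$.

**5. The extremal key set.** Let $B^2=(c_*-\|g\|^2)n\lambda$, which is nonnegative by (13). Set
$$k_i=i+\lambda g(i/n)-B\cdot\mathbf 1[i=1],$$
and convert to integers as in Appendix A. These keys are increasing and flat. By Lemma 2(a), $e_1=-B+O(\lambda)$, all other residuals are $O(\lambda)$, and $\|e-\lambda g(\cdot/n)\|=o(\lambda\sqrt n)$.

By (3), an optimal attack uses the whole budget. Consider such an attack with $\alpha\lambda$ poisons at $k_1$. Convexity of the squared norm and (13) give
$$\|e'\|^2\le n\lambda^2\big(\alpha\|g\|^2+(1-\alpha)c_*+o(1)\big).$$
Under the line with residuals $e'$, the poisons contribute $\alpha\lambda B^2+o(n\lambda^2)$. Hence $\mathrm{ROPT}\le(c_*+o(1))\lambda^2$. Together with Step 2, this proves the first assertion.

Two attacks attain this value asymptotically. The first puts all poisons at $k_{\lceil n/2\rceil}$, and attains it by (1) and (13). The second puts all poisons at $k_1$. By Lemma 2(a), applied to the attacked multiset, each of these poisons has residual $-B+O(\lambda)$. The legitimate keys contribute at least $\|e'\|^2=(\|g\|^2+o(1))n\lambda^2$, so the total is again at least $(c_*-o(1))n\lambda^2$.

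By (14), the slopes of these two attacks differ by $(3/2+o(1))\lambda/n$. Every $w$ is at least half this distance from one of them. Hence $\mathrm{UB}\ge(c_*+3/64-o(1))\lambda^2$, matching Steps 3 and 4. ∎
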